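\documentclass[a4paper,reqno]{amsart}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\st}{\text{s.t.}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{result}{Result}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title[Bilevel Problems with Few Nonlinear Constraints]{On the Precision
  Required by Bilevel Problems\\ with Few Nonlinear Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
  Beck, Bienstock, Schmidt, and Thürauf gave a bilevel problem with a
  long chain of quadratic constraints that is solved wrongly unless the
  lower-level feasibility tolerance has exponentially many bits.
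  We ask how many nonlinear constraints this behavior takes and show
  that one is enough.
  It already occurs in a linear bilevel problem with three lower-level
  variables to which the single constraint $s \leq t^2$ is added.
  The cause is ties between optimal responses of the follower.
  For quadratic problems with $n$~variables, $k$~nonlinear constraints,
  and at most $r$~optimal responses to each decision of the leader, we
  prove that $n^{O(kr)}$ bits of tolerance per bit of coefficient size
  and target accuracy suffice.
  The number of linear constraints does not enter, and no convexity or
  second-order condition is needed.
  We also construct instances that require
  $\lfloor n/(4kr) \rfloor^{kr}$ bits.
  Hence, polynomial precision suffices in the worst case if and only if
  the product~$kr$ is bounded.
\end{abstract}

\keywords{Bilevel optimization, Approximate feasibility, Quadratic
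  constraints, Error bounds, Bit complexity}
\subjclass[2020]{90C26, 90C31, 90C20, 14P10}

\maketitle

\section{Introduction}
\label{sec:introduction}

Numerical methods enforce nonlinear constraints only up to a
tolerance~$\eps > 0$.
In bilevel optimization, this can change the answer completely.
\citet{Beck2023} present a problem whose lower level contains the
constraints $y_i^2 \leq y_{i+1}$, $i = 1,\ldots,n-1$, and whose optimal
value is off by an arbitrary amount for every
$\eps \geq 2^{-2^{n-1}}$.
The number $\log_2(1/\eps)$ of bits of the tolerance must therefore be
exponential in~$n$.
They also prove that, for linear bilevel problems, nearly feasible
points are close to feasible ones, with constants of polynomial encoding
length.

These results concern two extremes: about $n$ nonlinear constraints, and
none.
In this paper, we ask how many nonlinear constraints it takes to make a
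bilevel problem ill-behaved.
Single-level theory suggests that it takes many.
Systems with a fixed number of quadratic constraints can be solved in
polynomial time, and their solutions can be taken to be algebraic
numbers of polynomial encoding length; see \citet{Barvinok1993},
\citet{Grigoriev2005}, and \citet{Bienstock2016}.
For bilevel problems, the answer is different:

\begin{quote}
  \emph{One quadratic constraint can already force exponentially many
    bits. The required precision is governed by the number~$k$ of
    nonlinear constraints multiplied by the number~$r$ of responses
    between which the follower can be tied.}
\end{quote}

We prove three results.
First, we give an ill-behaved problem in which the follower has three
variables and $s \leq t^2$ is the only nonlinearity of the entire model
(Result~\ref{res:inexact}).
Its coefficients are small, it has no coupling constraints, and its
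solution is unique.
At every lower-level solution, the linear independence constraint
qualification (LICQ) holds and all multipliers of active constraints are
at least~$3/8$.
By comparison, the example of \citet{Beck2023} has doubly exponentially
small multipliers.
Second, we show that $(\tau + \log_2(1/\delta))\, n^{O(kr)}$ bits
suffice to get within distance~$\delta$ of the bilevel feasible set if
the coefficients have $\tau$~bits (Theorem~\ref{thm:upper}).
For fixed~$k$, this is polynomial if the lower level is uniquely
solvable, if it is convex, or if the leader has a fixed number of
variables.
Third, we show that the product~$kr$ in the exponent is necessary
(Theorem~\ref{thm:lower}).

Apart from \citet{Beck2023}, the closest results are the Hölder
estimates for polynomial lower levels and parametric polynomial systems
by \citet{Jeyakumar2016} and \citet{Li2018}.
They allow any degree, but their exponents are exponentially small in
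the dimension and their constants are not quantified.
For linear lower levels, we refer to \citet{Buchheim2023} for encoding
lengths and to \citet{Lefebvre2026} for calmness under perturbations of
the right-hand sides.
The hardness of general polynomial bilevel problems is studied by
\citet{Bolte2024}.
We are not aware of an earlier bound in terms of~$k$ and~$r$.

Our proofs use several known ideas.
Small numbers are generated by repeated squaring, which goes back to
Khachiyan and Ramana; see \citet{Bienstock2021}.
Derivatives of the optimal-value function are expressed by finitely many
lower-level solutions, as in \citet{Gauvin1982} and \citet{Ye1995}.
The reduction of a problem with few quadratic constraints to one in few
variables follows the strategy of \citet{Barvinok1993} and
\citet{Grigoriev2005}.

Section~\ref{sec:problem} introduces the problem class, and
Section~\ref{sec:example} treats the example with one nonlinear
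constraint.
The upper bound is proved in Section~\ref{sec:upper} and the lower bound
in Section~\ref{sec:lower}.
We close with open questions in Section~\ref{sec:conclusion}.

\section{Problem Statement}
\label{sec:problem}

We write $[k] = \{1,\ldots,k\}$ and denote the componentwise positive
part of a vector~$v$ by~$v^+$.
We study the bilevel problem
\begin{equation}
  \label{eq:UL}
  \min_{x,y} \quad F(x,y) \quad \st \quad Ax \geq a, \quad y \in S(x),
\end{equation}
where $F$ is linear and $S(x)$ is the solution set of
\begin{equation}
  \label{eq:LL}
  \min_{y} \quad f(x,y) \quad \st \quad Cx + Dy \geq b, \quad
  g_i(x,y) \leq 0, \ i \in [k].
\end{equation}
Here, $x \in \R^{n_x}$, $y \in \R^{n_y}$, $n = n_x + n_y$, and
$n_x, n_y, k \geq 1$.
The functions $f$ and $g_i$ are polynomials of degree at most two
in~$(x,y)$.
Their coefficients and the entries of $A$, $a$, $C$, $D$, and~$b$ are
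integers of absolute value at most~$2^\tau$ with $\tau \geq 1$.
Let $\varphi(x)$ be the optimal value of~\eqref{eq:LL} and set
\begin{gather*}
  X = \{x : Ax \geq a\}, \qquad
  P = \{(x,y) : x \in X,\ Cx + Dy \geq b\},\\
  G = \{(x,y) : x \in X,\ y \in S(x)\}.
\end{gather*}
Thus, $G$ is the set of bilevel feasible points.

\begin{assumption}
  \label{as:standing}
  \begin{enumerate}
  \item[(i)] The set $P$ is non-empty and bounded, and
    Problem~\eqref{eq:LL} is feasible for all $x \in X$.
  \item[(ii)] For every $(x,y) \in G$, there is a $d \in \R^{n_y}$ such
    that $(Dd)_\ell \geq 0$ for all active rows~$\ell$ of
    $Cx + Dy \geq b$ and $\nabla_y g_i(x,y)^\top d < 0$ for all $i$ with
    $g_i(x,y) = 0$.
  \end{enumerate}
\end{assumption}

Part~(ii) follows from the Mangasarian--Fromovitz constraint
qualification and, hence, from the LICQ.
If all $g_i(x,\cdot)$ are convex, it also follows from Slater's
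condition for the nonlinear constraints.
In particular, it holds for the example of \citet{Beck2023}.

\begin{definition}
  For $x \in X$ and $\eps \geq 0$, let $S_\eps(x)$ be the solution set
  of~\eqref{eq:LL} with the constraints $g_i(x,y) \leq 0$ replaced by
  $g_i(x,y) \leq \eps$.
  The \emph{$\eps$-relaxed bilevel problem} is~\eqref{eq:UL} with
  $S_\eps$ in place of~$S$.
  The \emph{residual} of $(x,y) \in P$ is
  \begin{equation*}
    \rho(x,y) = \max\{f(x,y) - \varphi(x),\, g_1(x,y), \ldots, g_k(x,y)\}.
  \end{equation*}
\end{definition}

The residual vanishes on~$G$ and is positive on $P \setminus G$.
The $\eps$-relaxed problem is the model of \citet{Beck2023}, and
$y \in S_\eps(x)$ implies $\rho(x,y) \leq \eps$.
Our negative results hold in this model.
Our positive results hold for all points with $\rho(x,y) \leq \eps$, so
they also allow for an optimality tolerance.

\begin{definition}
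  \label{def:ties}
  The \emph{tie number} of Problem~\eqref{eq:UL} is $r = 1$ if
  $f(x,\cdot)$ and all $g_i(x,\cdot)$ are convex.
  Otherwise, it is
  \begin{equation*}
    r = \min\Big\{ n_x + 1,\ \sup_{x \in X} |S(x)| \Big\}.
  \end{equation*}
\end{definition}

\section{An Example with a Single Nonlinear Constraint}
\label{sec:example}

Let $m \geq 1$ and $M \geq 0$ be integers.
We use the constants $c_j = M + 3j$ for $j \in [m]$, $T = c_m + 1$, and
$x_0 = 1/4$.
The leader solves
\begin{equation}
  \label{eq:ex-UL}
  \min_{x,t,s,z} \quad t + \sum_{j=1}^m x_j \quad \st \quad
  x \in [0,1/4]^m, \quad (t,s,z) \in S(x),
\end{equation}
and the follower's problem is
\begin{subequations}
  \label{eq:ex-LL}
  \begin{align}
    \min_{t,s,z} \quad & z\\
    \st \quad & s \leq t^2, \label{eq:ex-square}\\
    & z + s \geq 2c_j t - c_j^2 + x_j \pm 2(t - c_j - x_{j-1}),
      \quad j \in [m], \label{eq:ex-pairs}\\
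    & z + 2s \geq 2(c_1 - 1)t + x_m, \label{eq:ex-zero}\\
    & 0 \leq t \leq T, \quad s \leq T^2 + 1, \quad z \leq 1.
      \label{eq:ex-bounds}
  \end{align}
\end{subequations}
In~\eqref{eq:ex-pairs}, both signs are imposed.
The linear constraints define a bounded set and have integer data after
multiplication by four.

We solve the exact and the relaxed lower level at the same time.
Fix $x \in [0,1/4]^m$ and $\eps \in [0,1]$, and
replace~\eqref{eq:ex-square} by $s \leq t^2 + \eps$.
For $j \in [m]$, define
\begin{align*}
  t_0 &= 0, & \psi_0(t) &= x_m + 2t(c_1 - 1 - t) - 2\eps,\\
  t_j &= c_j + x_{j-1}, & \psi_j(t) &= x_j + 2|t - t_j| - (t - c_j)^2 - \eps.
\end{align*}
By \eqref{eq:ex-pairs} and~\eqref{eq:ex-zero}, every feasible point
satisfies $z \geq \psi(t) := \max_{0 \leq j \leq m} \psi_j(t)$, and
equality requires $s = t^2 + \eps$.
The values $v_j = \psi_j(t_j)$ are
\begin{equation}
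  \label{eq:values}
  v_0 = x_m - 2\eps, \qquad v_j = x_j - x_{j-1}^2 - \eps, \quad j \in [m],
\end{equation}
and all of them lie in $[-1-\eps, 1/4]$.

The interval $[0,T]$ is covered by $I_0 = [0, c_1 - 3/2]$ and the
intervals $I_j = [c_j - 3/2, c_j + 3/2]$, $j \in [m]$.
For $t \in I_0$, we have $\psi_0(t) - v_0 \geq t$.
For $t = c_j + \xi \in I_j$, we have $|\xi + x_{j-1}| \leq 7/4$ and thus
\begin{equation*}
  \psi_j(t) - v_j
  = 2|\xi - x_{j-1}| - (\xi - x_{j-1})(\xi + x_{j-1})
  \geq \tfrac14 |t - t_j|.
\end{equation*}
Hence, $\psi(t) > v_j$ for all $t \in I_j \setminus \{t_j\}$ and all
$j \in \{0,\ldots,m\}$.
Next, we claim that
\begin{equation}
  \label{eq:slack}
  \psi_i(t_j) \leq -\tfrac{21}{16} - \eps
  \quad \text{for all } i \neq j.
\end{equation}
If $i \geq 1$, then $\xi = t_j - c_i$ satisfies $|\xi| \geq 11/4$, so
$\psi_i(t_j) + \eps \leq 3/4 + 2|\xi| - \xi^2 \leq -21/16$.
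If $i = 0$, then $t_j \geq c_1 \geq 3$, so
$\psi_0(t_j) + \eps \leq 1/4 - 6$.
This proves~\eqref{eq:slack}, and $\psi(t_j) = v_j$ follows.
The points $(t_j, t_j^2 + \eps, v_j)$ also satisfy~\eqref{eq:ex-bounds}.
We have thus shown the following.

\begin{result}
  \label{res:follower}
  For $x \in [0,1/4]^m$ and $\eps \in [0,1]$, the set $S_\eps(x)$
  consists of the points $(t_j, t_j^2 + \eps, v_j)$ for which
  $j \in \{0,\ldots,m\}$ minimizes~$v_j$.
\end{result}

By~\eqref{eq:values}, the follower compares the slacks of the $m$
inequalities $x_{j-1}^2 \leq x_j$, although none of them is part of the
model.
The one parabola in~\eqref{eq:ex-square} is used at $m$ different
places.

\subsection{Exact Feasibility}

Let $\eps = 0$ and suppose that the index~$0$ minimizes~$v_j$.
Then $x_j \geq x_{j-1}^2 + x_m$ for all $j \in [m]$.
Starting from $x_0 > 0$, we get $x_j > 0$ for all~$j$.
For $j = m$, however, the inequality reads $x_{m-1}^2 \leq 0$, which is
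a contradiction.
The follower therefore always chooses an index $j \geq 1$, and
$t \geq t_1 = M + 13/4$ holds at all bilevel feasible points.
For $x = 0$, we have $v_1 = -1/16$ and $v_j = 0$ for $j \neq 1$, so the
follower's response is unique and has $t = t_1$.

\begin{result}
  \label{res:exact}
  Every bilevel feasible point of \eqref{eq:ex-UL} and~\eqref{eq:ex-LL}
  satisfies $t \geq M + 13/4$.
  In both the optimistic and the pessimistic sense, the unique optimal
  decision of the leader is $x^* = 0$, and the optimal value is
  $F^* = M + 13/4$.
\end{result}

Appendix~\ref{sec:appendix} shows that the LICQ and strict
complementarity hold at all bilevel feasible points.
In particular, Assumption~\ref{as:standing} is satisfied.

\subsection{$\eps$-Feasibility}

Consider the leader's decision $\hat{x}_j = 4^{-2^j}$, $j \in [m]$.
It gives $v_j = -\eps$ for all $j \in [m]$ and
$v_0 = 4^{-2^m} - 2\eps$.
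If $\eps > 4^{-2^m}$, the unique response of the follower thus has
$t = 0$, and the leader obtains the value $\sum_j \hat{x}_j < 1/4$.

\begin{result}
  \label{res:inexact}
  Let $4^{-2^m} < \eps \leq 1$.
  Then the optimistic and the pessimistic value of the $\eps$-relaxed
  version of \eqref{eq:ex-UL} and~\eqref{eq:ex-LL} are smaller
  than~$F^*$ by more than $M+3$.
  Moreover, $S_\eps(\hat{x})$ is a singleton~$\{\hat{y}\}$, and
  $(\hat{x},\hat{y})$ has distance more than $M + 3$ from~$G$.
\end{result}

For $m = 4$ and $M = 0$, no number in~\eqref{eq:ex-LL} exceeds~$170$,
and the tolerance $10^{-9} > 2^{-32}$ gives a wrong answer.

The failure needs both levels.
Fix a rational~$x$ and evaluate the gap $v_0 - \min_{j \geq 1} v_j$ at
$\eps = 0$.
This is a positive rational number whose encoding length is polynomial
in that of~$x$.
For any smaller~$\eps$, the exact and the relaxed follower choose the
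same indices.
It is the leader's optimization that finds a decision with a tiny gap.
At~$\hat{x}$, the exact follower is tied between $m$~responses.
The next section shows that many ties are unavoidable in any such
example.

\section{Analysis of the General Quadratic Case}
\label{sec:upper}

We will bound the residual from below on polytopes that do not meet~$G$.
Since $\rho$ contains the term~$-\varphi$, its minimization is a min-max
problem.
We show that its optimal value is a critical value, though in general
not the minimum, of a single-level problem with $O(kr)$ quadratic
constraints.

We need the following form of quantifier elimination, which is the case
of one quantifier block and one free variable in Theorem~14.16 of
\citet{Basu2006}.

\begin{theorem}
  \label{thm:qe}
  Let $\Sigma \subseteq \R^p \times \R$ be defined by a Boolean
  combination of sign conditions on integer polynomials of degree at
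  most $\Delta \geq 2$ whose coefficients have at most $L$ bits.
  Then the projection of~$\Sigma$ onto the last coordinate is defined by
  a Boolean combination of sign conditions on univariate integer
  polynomials whose coefficients have at most $L \Delta^{O(p)}$ bits.
\end{theorem}

\subsection{Critical Values of Quadratic Problems}

The next lemma imposes no regularity on the critical point and no bound
on its multipliers.

\begin{lemma}
  \label{lem:critical}
  There is an absolute constant $\kappa_0$ with the following property.
  Let $N \geq 2$, $p \geq 1$, and $\sigma \geq 1$.
  Let $q_0,\ldots,q_p$ be polynomials of degree at most two in
  $z \in \R^N$ and let $Ez = e$ be a linear system, all with integer
  data of absolute value at most~$2^\sigma$.
  Suppose that $\bar{z} \in \R^N$ and $\bar{\lambda} \in \R^p$ satisfy
  \begin{enumerate}
  \item[(i)] $E\bar{z} = e$ and $q_i(\bar{z}) = 0$ for all $i \in [p]$,
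  \item[(ii)] $\nabla q_0(\bar{z}) + \sum_{i=1}^p \bar{\lambda}_i
    \nabla q_i(\bar{z})$ is orthogonal to the kernel of~$E$.
  \end{enumerate}
  Then $q_0(\bar{z}) = 0$ or
  $|q_0(\bar{z})| \geq 2^{-\sigma N^{\kappa_0 p}}$.
\end{lemma}

\begin{proof}
  We first remove the linear system.
  Keep at most $N$ rows that span the row space of~$E$, and replace
  $q_0$ by $q_0(z) + \mu^\top(Ez - e)$ with new variables~$\mu$.
  By (i) and~(ii), there is a $\bar{\mu}$ such that the gradient of
  $q_0 + \sum_i \bar{\lambda}_i q_i$ vanishes at $(\bar{z},\bar{\mu})$.
  The value of~$q_0$ is unchanged and $N$ at most doubles.
  We may thus assume that there are no linear equations and that the
  vector in~(ii) is zero.

  Write $2q_i(z) = (1,z)^\top H_i (1,z)$ with symmetric integer
  matrices~$H_i$ indexed by $0,\ldots,N$.
  With $e_0 = (1,0,\ldots,0)^\top$, set
  \begin{equation*}
    H(\lambda,v) = H_0 + \sum_{i=1}^p \lambda_i H_i - 2v\, e_0 e_0^\top.
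  \end{equation*}
  Let $\Sigma$ be the set of all $(\lambda,v) \in \R^p \times \R$ for
  which the system
  \begin{equation}
    \label{eq:W}
    W = W^\top, \quad W_{00} = 1, \quad H(\lambda,v)W = 0, \quad
    \tr(H_i W) = 0, \ i \in [p],
  \end{equation}
  has a solution $W \in \R^{(N+1) \times (N+1)}$.
  Let $V$ be the projection of~$\Sigma$ onto the last coordinate.

  The number $\bar{v} = q_0(\bar{z})$ belongs to~$V$.
  To see this, put $w = (1,\bar{z})$.
  The entries $1,\ldots,N$ of $H(\bar{\lambda},\bar{v})w$ form the
  vector in~(ii) and thus vanish.
  The entry~$0$ vanishes as well because
  $w^\top H(\bar{\lambda},\bar{v}) w = 0$ by~(i).
  Hence, $W = ww^\top$ solves~\eqref{eq:W}.

  The set~$V$ is finite.
  Otherwise, being semialgebraic, it contains an interval.
  On this interval, there is a semialgebraic selection
  $v \mapsto (\lambda(v), W(v))$ of solutions of~\eqref{eq:W}, and it is
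  differentiable at all but finitely many points; see Chapters~6 and~7
  of \citet{Dries1998}.
  Differentiating $HW = 0$ along the selection gives $H'W + HW' = 0$.
  We multiply from the left by $W^\dagger W$, where $W^\dagger$ is the
  Moore--Penrose inverse, and use $WH = (HW)^\top = 0$.
  Taking traces yields
  \begin{equation*}
    0 = \tr(W^\dagger W H' W) = \tr(H' W W^\dagger W) = \tr(H'W).
  \end{equation*}
  But \eqref{eq:W} implies
  $\tr(H'W) = \sum_i \lambda_i' \tr(H_i W) - 2W_{00} = -2$, which is a
  contradiction.

  It remains to bound the elements of~$V$.
  System~\eqref{eq:W} is linear in the $K = (N+1)^2$ entries of~$W$.
  It has at most $2K + p + 1$ equations, whose coefficients are affine
  in~$(\lambda,v)$.
  For $j \in [K+1]$, let $\alpha_j$ and $\beta_j$ be the sums of the
  squared $j \times j$ minors of its coefficient matrix and of its
  augmented matrix, respectively.
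  By the rank criterion, $(\lambda,v) \in \Sigma$ holds if and only if
  $\alpha_j(\lambda,v) = 0$ implies $\beta_j(\lambda,v) = 0$ for
  all~$j$.
  These polynomials have degree at most $2K+2$ and integer coefficients
  with $\sigma (Np)^{O(1)}$ bits.
  By Theorem~\ref{thm:qe}, the set $V$ is described by sign conditions
  on integer polynomials whose coefficients have $\sigma N^{O(p)}$ bits.
  Since $V$ is finite, $\bar{v}$ is a root of one of these polynomials
  that is not identically zero.
  If $\bar{v} \neq 0$, Cauchy's root bound gives
  $|\bar{v}| \geq 2^{-\sigma N^{O(p)}}$.
\end{proof}

\subsection{Application to Bilevel Problems}

Throughout this subsection, Assumption~\ref{as:standing} holds and $r$
denotes the tie number.
We approximate $\varphi$ by a minimum over a fixed set.
Let $B$ be a closed ball whose interior contains all $y$ with
$(x,y) \in P$ for some~$x$.
For positive integers~$\nu$, define
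\begin{equation*}
  \Phi_\nu(x,y) = f(x,y) + \frac{\|y\|_2^2}{\nu}
  + \frac{\nu}{2} \|g(x,y)^+\|_2^2
  + \frac{\nu}{2} \|(b - Cx - Dy)^+\|_2^2
\end{equation*}
and $\varphi_\nu(x) = \min_{y \in B} \Phi_\nu(x,y)$.
The function $\Phi_\nu$ is continuously differentiable with
\begin{equation}
  \label{eq:gradient}
  \nabla \Phi_\nu = \nabla f + \frac{2}{\nu}
  \begin{pmatrix} 0\\ y \end{pmatrix}
  + \sum_{i=1}^k \lambda_i \nabla g_i
  - \begin{pmatrix} C^\top \mu\\ D^\top \mu \end{pmatrix},
\end{equation}
where $\lambda = \nu g(x,y)^+$ and $\mu = \nu (b - Cx - Dy)^+$.
The next lemma collects standard properties of such a penalty.

\begin{lemma}
  \label{lem:penalty}
  Let $x_\nu \in X$, let $u_\nu$ minimize $\Phi_\nu(x_\nu,\cdot)$
  over~$B$, and suppose that $(x_\nu,u_\nu) \to (\bar{x},\bar{u})$ along
  a subsequence.
  Along this subsequence, the following holds.
  \begin{enumerate}
  \item[(a)] We have $\bar{u} \in S(\bar{x})$ and
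    $\varphi_\nu(x_\nu) \to \varphi(\bar{x})$.
  \item[(b)] We have $\nabla_y \Phi_\nu(x_\nu,u_\nu) = 0$ for
    large~$\nu$, and the vectors $\lambda_\nu = \nu g(x_\nu,u_\nu)^+$
    are bounded.
  \end{enumerate}
\end{lemma}

\begin{proof}
  (a) Take $y \in S(\bar{x})$ and a direction $d$ as in
  Assumption~\ref{as:standing}.
  For small $\theta > 0$, the point $y + \theta d$ satisfies the linear
  constraints at~$\bar{x}$ and satisfies the nonlinear ones strictly.
  The systems $Dy' \geq b - Cx_\nu$ are solvable.
  By the error bound of \citet{Hoffman1952}, they have solutions that
  converge to $y + \theta d$, and these are lower-level feasible for
  large~$\nu$.
  Letting $\theta \to 0$, we obtain
  $\limsup \varphi(x_\nu) \leq \varphi(\bar{x})$.

  Moreover, $\varphi_\nu(x_\nu) \leq \varphi(x_\nu) + O(1/\nu)$.
  The penalty terms at $(x_\nu,u_\nu)$ are therefore bounded, so
  $\bar{u}$ is lower-level feasible for~$\bar{x}$.
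  Both claims now follow from
  \begin{equation*}
    \varphi(\bar{x}) \leq f(\bar{x},\bar{u})
    \leq \liminf \varphi_\nu(x_\nu)
    \leq \limsup \varphi_\nu(x_\nu) \leq \varphi(\bar{x}).
  \end{equation*}

  (b) The first claim holds because $\bar{u}$ is an interior point
  of~$B$.
  Let $d$ now be the direction from Assumption~\ref{as:standing} at
  $(\bar{x},\bar{u})$.
  For large~$\nu$, only constraints that are active at
  $(\bar{x},\bar{u})$ can be violated at $(x_\nu,u_\nu)$.
  The active nonlinear ones satisfy
  $\nabla_y g_i(x_\nu,u_\nu)^\top d \leq -\gamma$ for a fixed
  $\gamma > 0$.
  Multiplying~\eqref{eq:gradient} by $(0,d)$ and using
  $\mu^\top Dd \geq 0$ gives
  \begin{equation*}
    \gamma \|\lambda_\nu\|_1
    \leq \big(\nabla_y f(x_\nu,u_\nu) + 2u_\nu/\nu\big)^\top d,
  \end{equation*}
  and the right-hand side is bounded.
\end{proof}

Since $B$ is compact, Part~(a) shows that
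$\varphi_\nu(x_\nu) \to \varphi(\bar{x})$ whenever $x_\nu \to \bar{x}$
in~$X$.
We now come to the main step.

\begin{lemma}
  \label{lem:gap}
  Let $Q \subseteq P$ be a non-empty polytope that is given by
  inequalities with integer data of absolute value at most $2^\sigma$,
  where $\sigma \geq \tau$.
  If $Q \cap G = \emptyset$, then
  \begin{equation*}
    \rho(x,y) \geq 2^{-\sigma n^{9\kappa_0 kr}}
    \quad \text{for all } (x,y) \in Q.
  \end{equation*}
\end{lemma}

\begin{proof}
  \emph{Step 1: Stationarity for the penalized residual.}
  Define $\rho_\nu$ like~$\rho$, but with $\varphi_\nu$ in place
  of~$\varphi$.
  Let $(x_\nu,y_\nu)$ minimize $\rho_\nu$ over~$Q$, and let $L_\nu$ be
  the subspace of directions $d = (d_x,d_y)$ along which all
  inequalities of~$Q$ that are active at this point stay active.

  The function $\rho_\nu$ is the maximum of the functions $g_i$ and
  $f(x,y) - \Phi_\nu(x,u)$, $u \in B$.
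  Let $\Xi$ be the convex hull of the gradients of those functions that
  attain the maximum at $(x_\nu,y_\nu)$.
  This set is compact, and the directional derivative of~$\rho_\nu$ in
  direction~$d$ equals $\max_{\xi \in \Xi} \xi^\top d$; see
  \citet{Danskin1967}.
  It is non-negative for all $d \in L_\nu$.
  By separation, the orthogonal projection of~$\Xi$ onto~$L_\nu$
  contains the origin.
  We apply Carathéodory's theorem to the vectors
  $\nabla_x \Phi_\nu(x_\nu,u) \in \R^{n_x}$.
  This gives minimizers $u_\nu^0,\ldots,u_\nu^{n_x}$ of
  $\Phi_\nu(x_\nu,\cdot)$ over~$B$ and weights
  $\theta_{\nu,j}, \alpha_{\nu,i} \geq 0$ of total sum one such that
  \begin{equation}
    \label{eq:stationary}
    \sum_{j=0}^{n_x} \theta_{\nu,j}
    \Big( \nabla f(x_\nu,y_\nu)^\top d
    - \nabla_x \Phi_\nu(x_\nu,u_\nu^j)^\top d_x \Big)
    + \sum_{i=1}^k \alpha_{\nu,i} \nabla g_i(x_\nu,y_\nu)^\top d = 0
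  \end{equation}
  for all $d \in L_\nu$.
  Here, $\theta_{\nu,j} > 0$ only if $f - \varphi_\nu = \rho_\nu$ at
  $(x_\nu,y_\nu)$, and $\alpha_{\nu,i} > 0$ only if $g_i = \rho_\nu$ at
  this point.

  \emph{Step 2: Passing to the limit.}
  By compactness and Lemma~\ref{lem:penalty}, there is a subsequence
  along which
  \begin{gather*}
    (x_\nu,y_\nu) \to (\bar{x},\bar{y}) \in Q, \qquad
    u_\nu^j \to u^j \in S(\bar{x}),\\
    \nu g(x_\nu,u_\nu^j)^+ \to \lambda^j, \qquad
    \theta_{\nu,j} \to \theta_j, \qquad \alpha_{\nu,i} \to \alpha_i.
  \end{gather*}
  Put $\bar{v} = \rho(\bar{x},\bar{y})$.
  We have $\bar{v} > 0$ because $Q \cap G = \emptyset$.
  For every $(x,y) \in Q$,
  \begin{equation*}
    \bar{v} = \lim \rho_\nu(x_\nu,y_\nu)
    \leq \lim \rho_\nu(x,y) = \rho(x,y),
  \end{equation*}
  so it suffices to bound $\bar{v}$ from below.
  The limits satisfy
  \begin{equation}
    \label{eq:complementarity}
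    \begin{aligned}
      \theta_j > 0 &\implies f(\bar{x},\bar{y}) - f(\bar{x},u^j) = \bar{v},\\
      \alpha_i > 0 &\implies g_i(\bar{x},\bar{y}) = \bar{v},\\
      \lambda_i^j > 0 &\implies g_i(\bar{x},u^j) = 0.
    \end{aligned}
  \end{equation}

  Let $\bar{w}^1,\ldots,\bar{w}^{r'}$ be the distinct points among
  the~$u^j$, and write $u^j = \bar{w}^{\pi(j)}$.
  Clearly, $r' \leq n_x + 1$ and $r' \leq |S(\bar{x})|$.
  If $f(x,\cdot)$ and all $g_i(x,\cdot)$ are convex, then
  $\Phi_\nu(x_\nu,\cdot)$ is strictly convex, so the points $u_\nu^j$
  coincide and $r' = 1$.
  Thus, $r' \leq r$ in all cases.

  \emph{Step 3: The number $\bar{v}$ is a critical value.}
  Consider the variables $z = (v,x,y,w^1,\ldots,w^{r'})$ and the point
  $\bar{z} = (\bar{v},\bar{x},\bar{y},\bar{w}^1,\ldots,\bar{w}^{r'})$.
  Among the inequalities $(x,y) \in Q$ and $Cx + Dw^h \geq b$,
  $h \in [r']$, take those that are active at~$\bar{z}$ and write them
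  as equations $Ez = e$.
  Define
  \begin{align*}
    \mathcal{L}(z) = v
    &+ \sum_{j=0}^{n_x} \theta_j \Big( f(x,y) - f(x,w^{\pi(j)}) - v
      - \sum_{i=1}^k \lambda_i^j g_i(x,w^{\pi(j)}) \Big)\\
    &+ \sum_{i=1}^k \alpha_i \big( g_i(x,y) - v \big).
  \end{align*}
  We claim that $\nabla \mathcal{L}(\bar{z})$ is orthogonal to every
  vector $(d_v,d_x,d_y,d^1,\ldots,d^{r'})$ in the kernel of~$E$.
  Since the weights sum to one, $\mathcal{L}$ does not depend on~$v$.
  For large~$\nu$, each inequality of~$Q$ that is active at
  $(x_\nu,y_\nu)$ is active at $(\bar{x},\bar{y})$.
  Hence, $(d_x,d_y) \in L_\nu$ and \eqref{eq:stationary} applies.
  By Lemma~\ref{lem:penalty}(b),
  \begin{equation*}
    \nabla_x \Phi_\nu(x_\nu,u_\nu^j)^\top d_x
    = \nabla \Phi_\nu(x_\nu,u_\nu^j)^\top (d_x, d^{\pi(j)}).
  \end{equation*}
  For large~$\nu$, a row~$\ell$ of $Cx + Dy \geq b$ that is violated at
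  $(x_\nu,u_\nu^j)$ is active at $(\bar{x},u^j)$ and thus satisfies
  $(Cd_x + Dd^{\pi(j)})_\ell = 0$.
  The last term of~\eqref{eq:gradient} therefore does not contribute,
  and the expression above converges to
  \begin{equation*}
    \Big( \nabla f(\bar{x},u^j)
    + \sum_{i=1}^k \lambda_i^j \nabla g_i(\bar{x},u^j) \Big)^\top
    (d_x, d^{\pi(j)}).
  \end{equation*}
  The claim follows by taking the limit in~\eqref{eq:stationary}.

  The function $\mathcal{L}$ is the sum of $q_0(z) = v$ and a linear
  combination of the polynomials
  \begin{equation*}
    f(x,y) - f(x,w^h) - v, \qquad g_i(x,w^h), \qquad g_i(x,y) - v
  \end{equation*}
  with $h \in [r']$ and $i \in [k]$.
  There are at most $r + kr + k \leq 3kr$ of them, and their
  coefficients are integers of absolute value at most~$2^\sigma$.
  By~\eqref{eq:complementarity}, those with a non-zero multiplier vanish
  at~$\bar{z}$.
  Since $r' \leq n$, the dimension of~$z$ is at most
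  $1 + n + n^2 < n^3$.
  Lemma~\ref{lem:critical} with $N \leq n^3$ and $p \leq 3kr$ now gives
  the bound on $q_0(\bar{z}) = \bar{v} > 0$.
\end{proof}

The bound does not depend on the number of inequalities of~$Q$.
We can thus use linear inequalities to localize it.

\begin{theorem}
  \label{thm:upper}
  There is an absolute constant $\kappa$ with the following property.
  Let Problem~\eqref{eq:UL} satisfy Assumption~\ref{as:standing} and
  have tie number~$r$.
  If $0 < \delta \leq 1$ and $(\hat{x},\hat{y}) \in P$ satisfy
  \begin{equation}
    \label{eq:tolerance}
    \rho(\hat{x},\hat{y}) \leq \big(2^{-\tau}\delta\big)^{n^{\kappa kr}},
  \end{equation}
  then there is a bilevel feasible point $(x^*,y^*)$ with
  $\|(x^*,y^*) - (\hat{x},\hat{y})\|_\infty \leq \delta$.
  In particular, $F(\hat{x},\hat{y})$ is at most
  $\delta \|\nabla F\|_1$ below the optimal value of~\eqref{eq:UL}.
\end{theorem}

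\begin{proof}
  Let $h = \lceil \log_2(1/\delta) \rceil$, and let $\zeta$ be the vector
  $2^h(\hat{x},\hat{y})$ rounded down componentwise.
  The polytope
  \begin{equation*}
    Q = \{ z \in P : \zeta_\ell \leq 2^h z_\ell \leq \zeta_\ell + 1,\
    \ell \in [n] \}
  \end{equation*}
  contains $(\hat{x},\hat{y})$, and all of its points are within
  distance~$\delta$ of this point.
  By Cramer's rule, the vertices of~$P$, and hence all points of~$P$,
  have entries of absolute value at most $n!\,2^{n\tau}$.
  The data of~$Q$ are thus bounded by~$2^\sigma$ with
  \begin{equation*}
    \sigma = h + n\tau + n^2 < n^3 \big(\tau + \log_2(1/\delta)\big).
  \end{equation*}
  If $Q \cap G = \emptyset$, Lemma~\ref{lem:gap}
  contradicts~\eqref{eq:tolerance} for $\kappa = 9\kappa_0 + 3$.
\end{proof}

If the follower's response is always unique, the leader's decision does
not have to be moved.
The error is then also controlled for a pessimistic leader.

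\begin{corollary}
  Let Assumption~\ref{as:standing} hold and let $S(x) = \{y(x)\}$ for all
  $x \in X$.
  If $0 < \delta \leq 1$ and $(\hat{x},\hat{y}) \in P$ satisfy
  $\rho(\hat{x},\hat{y}) \leq (2^{-\tau}\delta)^{(2n)^{2\kappa k}}$, then
  $\|\hat{y} - y(\hat{x})\|_\infty \leq 2\delta$.
\end{corollary}

\begin{proof}
  We may delete the terms of~$f$ that do not involve~$y$.
  Let the follower solve two independent copies of~\eqref{eq:LL} with
  the sum of the objective functions.
  This problem satisfies Assumption~\ref{as:standing} and has at most
  $2n$ variables, $2k$ nonlinear constraints, and tie number one.
  The point $(\hat{x},\hat{y},y(\hat{x}))$ has residual
  $\rho(\hat{x},\hat{y})$.
  By Theorem~\ref{thm:upper}, it is within distance~$\delta$ of a point
  of the form $(x,y(x),y(x))$.
\end{proof}

\begin{remark}
  Let $\tau$ be polynomial in~$n$ and let $\delta$ be fixed.
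  By Theorem~\ref{thm:upper}, a family of problems that requires
  $2^{\Omega(n)}$ bits has $kr = \Omega(n/\log n)$.
  The example of \citet{Beck2023} has $r = 1$, so its number of
  quadratic constraints is minimal up to a logarithmic factor.
  The example in Section~\ref{sec:example} has $k = 1$, and the same
  holds for its number of ties.
  \citet{Beck2023} also ask whether convex lower levels exclude the bad
  behavior.
  Under Assumption~\ref{as:standing}, they do so for any fixed number of
  quadratic constraints, even if these contain products of upper- and
  lower-level variables.
\end{remark}

\begin{remark}
  Part~(ii) of Assumption~\ref{as:standing} cannot be dropped.
  For $X = [0,1]$, let the follower minimize $y \in [-1,1]$ subject to
  $-xy \leq 0$.
  Then $S(0) = \{-1\}$ and $S(x) = \{0\}$ for $x > 0$, so $k = r = 1$.
  For every $\eps \in (0,1/2]$, the point $(2\eps,-1/2)$ has
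  residual~$\eps$ and distance $1/2$ from~$G$.
\end{remark}

\section{Tightness of the Bound}
\label{sec:lower}

The examples discussed so far leave open whether the exponent in
Theorem~\ref{thm:upper} could be of order $k + r$, or whether the base
could be independent of~$n$.
We now rule out both.

\begin{theorem}
  \label{thm:lower}
  Let $k, r \geq 1$, $n \geq 8kr$, and $m = \lfloor n/(4kr) \rfloor$.
  There is an instance of Problem~\eqref{eq:UL} with at most $n$
  variables, $k$ nonlinear constraints, and integer data of absolute
  value at most~$5n$ that has the following properties.
  \begin{enumerate}
  \item[(a)] Assumption~\ref{as:standing} holds, $|S(x)| \leq r$ for all
    $x \in X$, and $F = 0$ on~$G$.
  \item[(b)] There is an $\hat{x} \in X$ such that, whenever
    $2^{-m^{kr}} < \eps \leq 1$, the set $S_\eps(\hat{x})$ is a
    singleton~$\{\hat{y}\}$, $F(\hat{x},\hat{y}) = -1$, and
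    $(\hat{x},\hat{y})$ has distance at least one from~$G$.
  \end{enumerate}
\end{theorem}

In the construction, the follower chooses one of the options
$0,\ldots,r$.
Each option $j \geq 1$ uses the same $k$ nonlinear constraints to check
$k$ links of a chain $p_{\beta+1} \geq p_\beta^m$ of length~$kr$.

\begin{proof}
  We write every $\beta \in [kr]$ as
  $\beta = (j(\beta) - 1)k + i(\beta)$ with $j(\beta) \in [r]$ and
  $i(\beta) \in [k]$.
  The leader chooses $x_{\beta,\ell} \in [0,1]$ for $\beta \in [kr]$ and
  $\ell \in [m]$.
  We abbreviate $x_{\beta,0} = 1$, $p_1 = 1/2$, and
  $p_{\beta+1} = x_{\beta,m}$.
  The follower has the variables $w_0,\ldots,w_r$, $z_0,\ldots,z_{kr}$,
  and $u_{\beta,\ell}$, and solves
  \begin{subequations}
    \label{eq:tight}
    \begin{align}
      \min \quad & f = p_{kr+1} w_0 - (2k+1) z_0
        + \sum_{\beta=1}^{kr} f_\beta
        + 10km \Big( 1 - \sum_{j=0}^r w_j^2 \Big)\\
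      \st \quad & z_0 + \sum_{\beta :\, i(\beta) = i}
        \Big( z_\beta - \sum_{\ell=1}^m x_{\beta,\ell-1} u_{\beta,\ell} \Big)
        \leq 0, \quad i \in [k], \label{eq:tight-nonlinear}\\
      & w \geq 0, \quad w_0 + \dots + w_r = 1, \quad |z_0| \leq m w_0,\\
      & |z_\beta| \leq m w_{j(\beta)}, \quad
        0 \leq u_{\beta,\ell} \leq w_{j(\beta)},
        \quad \beta \in [kr],\ \ell \in [m],
    \end{align}
  \end{subequations}
  where
  \begin{equation*}
    f_\beta = \sum_{\ell=1}^m \Big( u_{\beta,\ell}^2
    + (x_{\beta,\ell} + x_{\beta,\ell-1}) u_{\beta,\ell} \Big)
    - (1 + p_\beta) z_\beta.
  \end{equation*}
  The leader minimizes $F = -w_0$.
  Since $m \geq 2$, there are $2krm + kr + r + 2 \leq 4krm \leq n$
  variables.
  After doubling~$f$, all data are integers of absolute value at most
  $20km \leq 5n$.
  The constraints~\eqref{eq:tight-nonlinear} are affine in the
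  follower's variables.
  They hold strictly at the feasible point with $w_0 = 1$, $z_0 = -1$,
  and all other follower's variables zero.
  As $P$ is bounded, Assumption~\ref{as:standing} holds.

  Fix $x \in X$ and $\eps \in [0,1]$, and replace the right-hand side
  of~\eqref{eq:tight-nonlinear} by~$\eps$.
  Define $V_0 = p_{kr+1} - (2k+1)\eps$ and, for $j \in [r]$,
  \begin{equation*}
    V_j = - \sum_{\beta :\, j(\beta) = j} \Big( (1 + p_\beta)\eps
    + \frac14 \sum_{\ell=1}^m
    \big( (p_\beta x_{\beta,\ell-1} - x_{\beta,\ell})^+ \big)^2 \Big).
  \end{equation*}
  Take a feasible point of the follower, let $w_j$ be a largest entry
  of~$w$, and put $\eta = 1 - w_j$.
  We claim that
  \begin{equation}
    \label{eq:rounding}
    f \geq V_j + km\eta.
  \end{equation}
  Since $\sum_{j'} w_{j'}^2 \leq w_j$, the last term of~$f$ is at least
  $10km\eta$.
  Since $f_\beta \geq -2m w_{j(\beta)}$, the terms $f_\beta$ with
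  $j(\beta) \neq j$ sum to at least $-2km\eta$.
  Each constraint in~\eqref{eq:tight-nonlinear} has one summand for each
  option~$j'$, where $z_0$ belongs to option~$0$, and this summand is at
  least $-2m w_{j'}$.
  The summand of option~$j$ is therefore at most $\eps + 2m\eta$.
  If $j = 0$, it follows that
  \begin{equation*}
    p_{kr+1} w_0 - (2k+1) z_0
    \geq V_0 - \eta - 2m(2k+1)\eta \geq V_0 - 7km\eta.
  \end{equation*}
  If $j \geq 1$, the left-hand side is at least $-3km\eta$, and every
  $\beta$ with $j(\beta) = j$ satisfies
  \begin{equation}
    \label{eq:block}
    f_\beta \geq \sum_{\ell=1}^m \Big( u_{\beta,\ell}^2
    - (p_\beta x_{\beta,\ell-1} - x_{\beta,\ell}) u_{\beta,\ell} \Big)
    - (1 + p_\beta)\eps - 4m\eta.
  \end{equation}
  Minimizing over $u \geq 0$ shows that these $k$ terms sum to at least
  $V_j - 4km\eta$.
  In both cases, adding the estimates gives~\eqref{eq:rounding}.

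  Next, exactly one feasible point with $w_j = 1$ has $f = V_j$.
  Indeed, the variables of all other options vanish at such a point.
  For $j = 0$, equality means $z_0 = \eps$.
  For $j \geq 1$, the derivation of~\eqref{eq:block} shows that it means
  \begin{equation*}
    u_{\beta,\ell} = \tfrac12 (p_\beta x_{\beta,\ell-1} - x_{\beta,\ell})^+,
    \qquad
    z_\beta = \eps + \sum_{\ell=1}^m x_{\beta,\ell-1} u_{\beta,\ell}
  \end{equation*}
  for all $\beta$ with $j(\beta) = j$.
  These values are feasible because $u_{\beta,\ell} \leq 1/2$ and
  $0 \leq z_\beta \leq 1 + m/2 \leq m$.
  Together with~\eqref{eq:rounding}, this shows that $S_\eps(x)$
  consists of exactly one point for each index~$j$ that minimizes~$V_j$,
  and this point has $w_j = 1$.

  For $\eps = 0$, we have $V_0 \geq 0 \geq V_j$ for all $j \in [r]$.
  If option~$0$ were optimal, all of these numbers would vanish.
  This means $p_{kr+1} = 0$ and
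  $x_{\beta,\ell} \geq p_\beta x_{\beta,\ell-1}$ for all $\beta$
  and~$\ell$.
  The latter inequalities imply $p_{\beta+1} \geq p_\beta^m$ and thus
  $p_{kr+1} \geq 2^{-m^{kr}} > 0$, which is a contradiction.
  Hence, $w_0 = 0$ on~$G$, and (a) follows.

  Finally, define $\hat{x}$ recursively by
  $\hat{x}_{\beta,\ell} = p_\beta^\ell$.
  Then $V_j \geq -2k\eps$ for all $j \in [r]$, whereas
  $V_0 = 2^{-m^{kr}} - (2k+1)\eps$.
  For $\eps > 2^{-m^{kr}}$, option~$0$ is the only optimal one.
  The follower's response then has $w_0 = 1$, which proves~(b).
\end{proof}

Consider data with $\tau = O(\log n)$ bits and the accuracy
$\delta = 1/2$.
By Theorems~\ref{thm:upper} and~\ref{thm:lower}, the number of bits of
tolerance needed in the worst case lies between
$\lfloor n/(4kr) \rfloor^{kr}$ and $n^{O(kr)}$ for $n \geq 8kr$.
It is thus $n^{\Theta(kr)}$ whenever $kr \leq n^{1-\gamma}$ for a fixed
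$\gamma > 0$.
The worst case is monotone in the bounds $k$ and~$r$, so it is
polynomial in~$n$ if and only if $kr$ stays bounded.

\section{Conclusion}
\label{sec:conclusion}

A small number of nonlinear constraints does not make a bilevel model
numerically safe.
A follower who compares several responses evaluates each nonlinear
constraint at each of them, and the leader can link these evaluations.
In this way, the single constraint $s \leq t^2$ can force a doubly
exponentially small tolerance.
Conversely, under a standard constraint qualification, a bounded number
of quadratic constraints and of ties always allows for polynomial
precision.

Our bounds agree only up to a constant factor in the exponent, and the
constant~$\kappa$ is inherited from quantifier elimination.
Theorem~\ref{thm:upper} therefore describes growth rates and does not
provide a tolerance for use in a solver.
Finding the exact exponent is an open problem.
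It would also be useful to refine the tie number for nonconvex lower
levels with infinite solution sets, for which our analysis only gives
$r = n_x + 1$.

\appendix

\section{Proof of the Regularity Properties of the Example}
\label{sec:appendix}

Let $x \in [0,1/4]^m$ and $\eps = 0$.
By Results~\ref{res:follower} and~\ref{res:exact}, every solution
of~\eqref{eq:ex-LL} has the form $(t_j,t_j^2,v_j)$ with $j \in [m]$.
Constraint~\eqref{eq:ex-square} and the two inequalities
in~\eqref{eq:ex-pairs} with index~$j$ are active at this point.
By~\eqref{eq:slack} and $v_j \geq -1/16$, all other inequalities in
\eqref{eq:ex-pairs} and~\eqref{eq:ex-zero} have slack at least~$5/4$.
The bounds in~\eqref{eq:ex-bounds} have slack at least~$3/4$.

Written in the form ``$\leq 0$'', the three active constraints have the
gradients
\begin{equation*}
  \begin{pmatrix} -2t_j\\ 1\\ 0 \end{pmatrix}, \qquad
  \begin{pmatrix} 2c_j + 2\\ -1\\ -1 \end{pmatrix}, \qquad
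  \begin{pmatrix} 2c_j - 2\\ -1\\ -1 \end{pmatrix}
\end{equation*}
with respect to $(t,s,z)$.
The last two differ by $(4,0,0)^\top$, so the three vectors span~$\R^3$
and the LICQ holds.
With multipliers $\lambda$, $\mu_+$, and~$\mu_-$, the stationarity
conditions read
\begin{equation*}
  \mu_+ + \mu_- = 1, \qquad \lambda = \mu_+ + \mu_-, \qquad
  \lambda t_j = c_j(\mu_+ + \mu_-) + \mu_+ - \mu_-.
\end{equation*}
Their solution is $\lambda = 1$ and
$\mu_\pm = (1 \pm x_{j-1})/2 \in [3/8, 5/8]$.
Strict complementarity thus holds with a margin that is independent of
$x$, $m$, and~$M$.

\end{document}
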